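# Tight Level–Size Bounds of Padded CFLOBDDs against BDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhi and Reps proved that a Boolean function whose quasi-reduced Binary Decision Diagram (BDD) has $N$ nodes has a Context-Free-Language Ordered BDD (CFLOBDD) of size $O(N^3)$. Their bound is tight when both diagrams have the same variables in the same order. A user of CFLOBDDs, however, may reorder the variables, and may also pad them with dummy variables at the price of additional levels. How much of the cubic cost can be removed in this way?

This paper answers the question up to constant factors. For every fixed $\varepsilon>0$ and all $2\log N\le H\le N^{1-\varepsilon}$:

> Over all functions with a quasi-reduced BDD of size at most $N$, the worst-case size of the best padded CFLOBDD of level at most $H$ is
> $$\Theta\!\left(\frac{N^3}{H^5\log^3N}+\frac{N^2}{H\log N}\right).$$

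The upper bound keeps the variable order. The lower bound holds for every order and every padding, even without the structural invariants that make CFLOBDDs canonical. When the permitted level is instead a function of the number $n$ of variables, the worst-case exponent drops from 3 to 2 at level $\Theta(\sqrt{n/\log n})$, and from 2 to 1 at level $\Theta(n/\log n)$.

## 1 Introduction

BDDs [3] read their input one variable at a time. CFLOBDDs, introduced by Sistla et al. [12], halve the input recursively and process each half by a procedure call, so that a level-$k$ CFLOBDD reads $2^k$ variables. Because procedures can be reused, a CFLOBDD can be exponentially smaller than every BDD for the same function. In the other direction, Zhi and Reps [15] showed that a BDD $B$ becomes a CFLOBDD of size $O(|B|^3)$, and gave functions that attain this bound. (Throughout, BDDs are quasi-reduced, as in [15].)

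Their tight instances depend on three wide layers of the BDD falling exactly on boundaries between procedure calls. It is therefore natural to move the variables. Zhi and Reps ask what reordering can achieve. A more powerful device is *padding*: one places the $n$ variables anywhere among the $2^H$ inputs of a level-$H$ CFLOBDD and ignores the other inputs. Padding requires no change to the data structure, and it simulates any binary decomposition tree of height $H$. It thus interpolates between the balanced decomposition, whose cost is cubic, and the linear decomposition, which behaves like a BDD.

We determine what happens in between. Let
$$T(N,H)=\frac{N^3}{H^5\log^3N}+\frac{N^2}{H\log N}.$$
A *mock-CFLOBDD* is a CFLOBDD that need not obey the structural invariants.

**Theorem 1.1.** *Fix $\varepsilon>0$. Let $N$ be sufficiently large, and let $H$ be an integer with $2\log N\le H\le N^{1-\varepsilon}$.*

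*(a) Every Boolean function with a BDD of size at most $N$ has a padded CFLOBDD, with the same variable order, of level at most $H$ and size $O(T(N,H))$.*

*(b) There is a Boolean function with a BDD of size at most $N$ for which every padded mock-CFLOBDD of level at most $H$, with any variable order, has size $\Omega(T(N,H))$.*

*The implied constants depend only on $\varepsilon$.*

Some values of the bound are as follows.

| Level $H$ | Worst-case size, up to a constant |
|---|---|
| $\lceil 2\log N\rceil$ | $N^3/\log^8N$ |
| $N^\eta$, for fixed $0<\eta<1/4$ | $N^{3-5\eta}/\log^3N$ |
| $N^\eta$, for fixed $1/4\le\eta<1$ | $N^{2-\eta}/\log N$ |

Thus polynomially many dummy variables already beat the cubic bound, but only by logarithmic factors. Guaranteeing quadratic size takes $\Theta((N/\log^3N)^{1/5})$ levels.

In practice, the level is often chosen before the function is known. Let $h(n)\ge\lceil\log n\rceil$ be an integer-valued budget. Define $\gamma(h)$ as the infimum of all $c$ such that, for all $n$, every $n$-variable function with a BDD $B$ has a padded CFLOBDD of level at most $h(n)$ and size $O(|B|^c)$.

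**Theorem 1.2.**
$$\gamma(h)=\begin{cases}3&\text{if } h(n)=o(\sqrt{n/\log n}),\\ 2&\text{if } h(n)=\omega(\sqrt{n/\log n})\text{ and }h(n)=o(n/\log n),\\ 1&\text{if } h(n)=\omega(n/\log n).\end{cases}$$
*The same values result if mock-CFLOBDDs are allowed, or if the order of $B$ must be kept.*

Reordering alone is the case $h(n)=\lceil\log n\rceil$. The theorem shows that the exponent remains 3 far beyond that case. Because a level-$k$ diagram has size greater than $k$, it also has the following consequence:

> A scheme whose level depends only on $n$ cannot both admit diagrams of size $O(\log n)$ and guarantee size $O(|B|^{3-\delta})$ for a fixed $\delta>0$.

*Organization.* §2 gives definitions, and §3 gives intuition. §4 relates padded CFLOBDDs to trees. §5 proves the upper bounds, and §6 constructs matching instances. §7 discusses related work, and §8 concludes. Appendix A contains a deferred probabilistic argument.

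## 2 Background and Terminology

### 2.1 Binary Decision Diagrams

Let $f:\{0,1\}^n\to\{0,1\}$ have variables $x_1,\dots,x_n$, in this order. Fixing the first $i$ variables leaves a *residual function*. Let $D(i)$ be the number of distinct residual functions obtained in this way. The quasi-reduced BDD $B$ of $f$ has one node at depth $i$ for each of them. Hence $D(0)=1$ and $|B|=\sum_{i=0}^nD(i)>n$. For a set $S$ of depths, we write $D(S)=\sum_{i\in S}D(i)$.

### 2.2 Context-Free-Language Ordered Binary Decision Diagrams

A *grouping* of level $l$ reads $2^l$ bits and arrives at one of its *exit vertices*. A level-0 grouping has either one exit, or one exit for each value of its bit. A grouping $g$ of level $l\ge1$ works in two steps.

1. It calls a level-$(l-1)$ grouping, its *A-callee*, on the first half of its input. An *A-return edge* leads from the resulting exit to a *middle vertex* of $g$.
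2. That middle vertex calls its own level-$(l-1)$ grouping, a *B-callee*, on the second half. A *B-return edge* leads from the resulting exit to an exit of $g$.

There is one B-return edge for each pair consisting of a middle vertex and an exit of its callee. We regard these edges as part of $g$.

A *mock-CFLOBDD* $C$ of level $k$ consists of a level-$k$ grouping whose exits carry values, together with all groupings called below it. Groupings may be shared. The size $|C|$ is the total number of vertices and edges.

A *CFLOBDD* also obeys the structural invariants of [12], under which each function of $2^k$ ordered variables has exactly one representation. We need only the following consequences, from [12] and [15, §4.2].

**Fact 2.1.** *Let $C$ be the CFLOBDD of a function $F$.*

*(a) Suppose that $g$ is called after the prefix $\alpha$ has been read. Then strings $\beta,\beta'$ lead to the same exit of $g$ if and only if $F(\alpha,\beta,\cdot)=F(\alpha,\beta',\cdot)$.*

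*(b) Distinct groupings of the same level partition their inputs differently.*

*(c) Every vertex is reached on some input, and the middle vertices of a grouping correspond bijectively to the exits of its A-callee.*

### 2.3 Terminology Conventions

- The $2^k$ input positions of a level-$k$ diagram are its *slots*.
- A *block* of level $l$ is an aligned interval of $2^l$ slots. On each input, exactly one grouping is called on each block. A block $t$ of positive level has *halves* $t_0,t_1$ and complement $\bar t$. These three sets are the *parts* at $t$.
- A *padded* (mock-)CFLOBDD for $f$ is one that computes $F(u)=f(u_{\pi(1)},\dots,u_{\pi(n)})$ for some injection $\pi$ into its slots. Slots in the image of $\pi$ are *real*, and the others are *dummies*. The order is kept if $\pi$ is increasing.
- Logarithms are to base 2, and vector spaces are over $\mathbb F_2$.

## 3 Overview

### 3.1 Intuition about Combs

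Consider a BDD with $n$ variables and width $w$, so that $N\approx nw$. A block can require $w^3$ B-return edges, one for each choice of BDD nodes at its start, middle, and end. The first factor $w$ disappears if no real variable precedes the block. The last becomes $2^\ell$ if the second half of the block contains only $\ell$ real variables.

A comb-shaped decomposition enjoys both savings. Taking $\ell$ to be a small multiple of $\log w$, a comb of height $H$ accommodates about $H\log w$ variables. A comb of combs enjoys at least one saving at each node, and accommodates about $H^2\log w$ variables.

The two terms of $T(N,H)$ arise just beyond these capacities. For $n$ a large multiple of $H\log N$, one expects cost $nw^2\approx N^2/(H\log N)$. For $n$ a large multiple of $H^2\log N$, one expects about $H$ cubic blocks, with total cost $Hw^3\approx N^3/(H^5\log^3N)$. §5 shows that BDDs of uneven width are no worse.

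### 3.2 Two Obstacles to a Lower Bound

First, a reordered block is an arbitrary set of variables, with no evident start or end. We therefore use a function that maintains a running sum and checks it periodically against a codeword. The codes are chosen so that each checkpoint is "owned" by at most one of any two disjoint sets. Ownership restores enough of the linear order to count cubic blocks.

Second, the costs of different blocks cannot simply be added, because one grouping may serve many blocks. We use an independent random code at each checkpoint, and show that an edge can then do a substantial share of the work in only one of the blocks being counted.

## 4 Structural Relationships between Trees and Padded CFLOBDDs

An *interval tree* is a full binary tree whose leaves are $x_1,\dots,x_n$, from left to right. We write $(a,b]$ for the variables $x_{a+1},\dots,x_b$. An internal node whose children cover $(a,m]$ and $(m,b]$ is denoted by $(a,m,b)$. Its *cost* is
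$$D(a)\cdot\min\{D(m),2^{m-a}\}\cdot\min\{D(b),2^{b-m}\}.$$

**Lemma 4.1.** *An interval tree of height $k$ and total cost $Q$ yields a padded CFLOBDD for $f$ that keeps the order and has level $k$ and size $O(Q+k+1)$.*

*Proof.* Assign the set of all $2^k$ slots to the root, and assign the halves of each internal node's block to its children. Put each variable in the first slot of its leaf's block. Let $C$ be the CFLOBDD of the resulting padded function.

Consider the block of a node $(a,m,b)$. By Fact 2.1(a,b), the grouping called on it is determined by the residual function of $f$ at depth $a$, so there are at most $D(a)$ such groupings. By Fact 2.1(a,c), each has at most $\min\{D(m),2^{m-a}\}$ middle vertices, and each of its B-callees has at most $\min\{D(b),2^{b-m}\}$ exits. The size of a grouping is proportional to its number of B-return edges. These groupings therefore contribute $O(Q)$ in total.

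Every other block lies within the block of a leaf, so at most its first slot is real. The partition of its inputs is either trivial or given by the first bit. By Fact 2.1(b), there are at most two such groupings at each level, and they have constant size. ∎

A *comb* on consecutive trees joins the first to the second, joins the result to the third, and so on. To choose the boundaries between the trees, we use the following averaging step.

**Lemma 4.2 (Thinning).** *Given depths $i_0<\dots<i_r$ and an integer $p\ge1$, there is a set $S\subseteq\{i_1,\dots,i_{r-1}\}$ with $D(S)\le D(\{i_1,\dots,i_{r-1}\})/p$ such that consecutive members of $S\cup\{i_0,i_r\}$ are at most $p$ apart in the list.*

*Proof.* Group the interior indices by their residue modulo $p$, and keep the class of least weight. ∎

## 5 The Counting Results

### 5.1 The Bound in Terms of $N$

*Proof of Theorem 1.1(a).* We may assume $\varepsilon\le1/5$. Put
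$$p=\lfloor H/20\rfloor,\qquad \ell=\lfloor(\varepsilon/2)\log N\rfloor\le p,\qquad \mu=N/p .$$
The *mass* of $(a,b]$ is $\sum_{a<i\le b}D(i)$. A *chunk* is an interval of at most $\ell$ variables. We construct an interval tree in five steps.

*Step 1: Pieces.* Thin $0,\dots,n$ by $\ell$. This divides the variables into chunks whose set $S$ of left endpoints satisfies $D(S)\le N/\ell+1$. From left to right, alternately take a maximal, possibly empty, run of chunks of total mass at most $\mu$ (a *piece*) and one further chunk (a *separator*). A piece and the following separator together have mass greater than $\mu$. Hence there are at most $p$ pieces and at most $p$ separators. Discard the empty pieces.

*Step 2: The head of a piece.* Let $(a,b]$ be a piece. If $b-a\le p$, put $a'=b$. Otherwise, choose $a'\in\{a+1,\dots,a+p\}$ with $D(a')\le\mu/p$. The *head* is the comb on the individual variables of $(a,a']$. Its nodes have the form $(a,m,m+1)$, so it costs at most $2D(a)\mu$.

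*Step 3: The rest of a piece.* If $a'<b$, thin $a',\dots,b$ by $\ell$ to obtain new chunks. Thin their endpoints by $p$ to obtain a set $R$ with $D(R)\le\mu/(p\ell)$. The set $R$ divides $(a',b]$ into *segments* of at most $p$ chunks. Each segment starts at a depth of weight at most $\mu/p$.

Build a comb on the chunks of each segment. A comb node with middle depth $m$ costs at most $(\mu/p)D(m)2^\ell$. These nodes therefore cost at most $\mu^22^\ell/p$ over the piece.

Join the segments that have both endpoints in $R$ by a balanced tree. Its nodes are distinct triples from $R$, so they cost at most $D(R)^3\le(\mu/(p\ell))^3$.

The piece is now covered by at most four trees: the head, the first segment, the balanced tree, and the last segment.

*Step 4: The top comb.* Join all these trees and the separators, at most $5p$ objects, by one comb. The node that attaches $(m,m']$ is $(0,m,m')$. For a separator it costs at most $D(m)2^\ell$, which sums to at most $N2^\ell$. For any other object, $D(m')\le\mu$. The cost is then at most $D(a)\mu$ for a head that starts at $a$, and at most $\mu^2/p$ otherwise.

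*Step 5: Inside the chunks.* Use any tree within each separator and each chunk of Step 3. A node $(a,m,b)$ of such a tree costs at most $D(a)2^\ell$, and each $a$ is the left endpoint of at most $\ell$ such nodes. The total is at most $N\ell2^\ell$.

The height of the resulting tree is at most $5p+\lceil\log n\rceil+p+\ell\le7p+H/2+1\le H$. Its cost is at most
$$3\mu D(S)+p\left(\frac{\mu^2(2^\ell+3)}{p}+\frac{\mu^3}{p^3\ell^3}\right)+N(\ell+1)2^\ell
=O\!\left(\frac{N^2}{p\ell}+\frac{N^3}{p^5\ell^3}+\frac{N^22^\ell}{p^2}+N\ell2^\ell\right).$$

The first two terms are $O(T(N,H))$. The third is $O(N^{2.1}/H^2)$, which is $O(N^{1.9}/H)$ if $H\ge N^{1/5}$ and $O(N^{2.7}/H^5)$ otherwise. The fourth term and the additive $O(H)$ of Lemma 4.1 are $O(N^{1+\varepsilon/2}\log N)$, whereas $T(N,H)\ge N^{1+\varepsilon}/\log N$. Lemma 4.1 completes the proof. ∎

### 5.2 The Bounds in Terms of $n$

*Proof of the upper bounds in Theorem 1.2.* Let $N=|B|>n$. A balanced tree has height $\lceil\log n\rceil$, and it costs at most $N^3$ because its nodes are distinct triples. This is the bound of [15]. For the other two cases, we may assume that $n$ is large. Put $p=\lfloor\min\{h(n),n\}/3\rfloor$.

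If $h(n)=\omega(\sqrt{n/\log n})$, let $\ell=\lceil n/p^2\rceil=o(\log n)$. Use a comb on at most $p$ combs, each on at most $p$ chunks of length at most $\ell$. The height is at most $2p+\ell\le h(n)$. The outer comb costs at most $N^2$, the inner combs at most $N^22^\ell$, and the chunks at most $N\ell2^\ell$. The size is therefore at most $N^{2+o(1)}$.

If $h(n)=\omega(n/\log n)$, let $\ell=\lceil n/p\rceil=o(\log n)$, and use one comb on at most $p$ chunks. The height is at most $p+\ell\le h(n)$, and the cost is at most $N(\ell+1)2^\ell=N^{1+o(1)}$. ∎

## 6 Tight Instances

### 6.1 Running Sums with Checkpoints

Fix an integer $\Lambda\ge4$. Let $s$ be sufficiently large in terms of $\Lambda$, and set
$$q=4\Lambda+1,\qquad L=100q^2s,\qquad K=\Lambda s.$$
Let $M$ be an integer with $q\le M\le2^{(\Lambda-3)s}$.

**Definition 6.1.** Given $L\times s$ matrices $E_1,\dots,E_M$, let $W$ be the linear space of all words
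$$(E_1y_1,\ y_1+y_2,\ E_2y_2,\ y_2+y_3,\ \dots,\ y_{M-1}+y_M,\ E_My_M),\qquad y_i\in\mathbb F_2^s,$$
and let $f$ be its indicator function. The $L$ variables that hold $E_iy_i$ form *checkpoint $i$*. The variable $d_{i,j}$ that holds $y_{i,j}+y_{i+1,j}$ is an *increment* in *lane $j$*. For a set $I$ of checkpoints, $W^I$ is the subspace in which $y_i=0$ for all $i\notin I$.

The *support* of a subspace is the set of variables on which some member of it is nonzero.

**Lemma 6.2.** *The matrices can be chosen so that both of the following hold.*

*(P1) For every $i$ and all nonzero $y,y'$, possibly equal, the words $E_iy$ and $E_iy'$ have at least $L/8$ ones in common.*

*(P2) Let $|I|\le q$, and let $Z\subseteq W^I$ be a subspace of dimension $s$. Let $\sigma$ map the support of $Z$ injectively to variables outside that support. Then the relabeled space $\sigma(Z)$, which is zero off the image of $\sigma$, is not contained in $W$.*

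The proof is in Appendix A. Fix such matrices. By (P1), each $E_i$ is injective, so the forms $y_{i,j}$ are coordinates on $W$.

The function $f$ has a narrow BDD in the displayed order. Within the first checkpoint, at most $2^s$ prefixes of each length extend to words of $W$. After that, it suffices to remember one vector of $s$ bits: each increment updates one bit, and each checkpoint variable is compared with a linear form of the vector. One more node at each depth represents failure. There are fewer than $2ML$ variables, so
$$D(i)\le2^s+1\ \text{ for all } i,\qquad |B|\le4ML2^s.\tag{1}$$

**Theorem 6.3.** *Let $C$ be a padded mock-CFLOBDD for $f$, with any variable order, of level at most $H$.*

*(a) If $M>72qH$, then $|C|\ge(M-1)\,s\,4^s/(24q)$.*

*(b) If $M>72qH^2$, then $|C|\ge(M-1)\,8^s/(24qH)$.*

The proof occupies §§6.2–6.4. We fix $C$ and identify each variable with its slot.

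### 6.2 The Cost of One Block

For a set $X$ of slots, let $W_X$ consist of the words of $W$ supported in $X$. We say that $X$ *owns* checkpoint $i$ if, for some $y\ne0$, it contains all variables of that checkpoint on which $E_iy$ is 1. Ownership passes to supersets, and it has three further properties.

- **(O1)** Disjoint sets never own the same checkpoint, by (P1).
- **(O2)** If $X$ does not own $i$, then $y_i=0$ on $W_X$.
- **(O3)** $\dim W_X\le|X|/2$. Indeed, $X$ owns at most $8|X|/L$ checkpoints by (P1), so (O2) gives $\dim W_X\le8s|X|/L$.

A block is *big* if it owns at least $q$ checkpoints, and *small* otherwise. A big block is *outer* if it owns checkpoint $1$ or $M$, and *inner* otherwise. For a block $t$ of positive level, define
$$\kappa(t)=\dim W-\dim\,(W_{t_0}\oplus W_{t_1}\oplus W_{\bar t}).$$

**Lemma 6.4.** *Let $X,Y$ be the halves of $t$, in either order, and let $\tau$ be the number of increments in $Y$.*

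*(a) If $Y$ is small, then $\kappa(t)\ge\tau-2qs$.*

*(b) If $t$ is inner and both halves are big, then $\kappa(t)\ge3s$.*

*(c) If $t$ is inner, $X$ is big, and $Y$ is small, then $\kappa(t)\ge2s+\tau/(2q+1)$.*

*Proof.* Call a linear form on $W$ *frozen* if it vanishes on $W_P$ for each of the three parts $P$ at $t$. The frozen forms are a space of dimension $\kappa(t)$. Let $\kappa_j$ be the dimension of the frozen forms in the span of $y_{1,j},\dots,y_{M,j}$. Then $\kappa(t)\ge\sum_j\kappa_j$. Fix a lane $j$, and let $\tau_j$ count the increments of $Y$ in it.

Call a pair $\{i,i+1\}$ of checkpoints a *break* if no part owns both. Let $P$ be the part that contains $d_{i,j}$. We use two rules.

- **(F1)** *If $\{i,i+1\}$ is a break, then $y_{i',j}$ is frozen for each member $i'$ of the pair that $P$ does not own.* By (O2), only a part $P'$ that owns $i'$ needs checking. Since $P'\ne P$, we have $d_{i,j}=0$ on $W_{P'}$. Since $P'$ does not own the other member of the pair, that member's coordinate also vanishes on $W_{P'}$. Hence so does $y_{i',j}$.
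- **(F2)** *If $P$ owns neither $i$ nor $i+1$, then $y_{i,j}+y_{i+1,j}$ is frozen.* It vanishes on $W_P$ by (O2), and on the other two spaces because their parts do not contain $d_{i,j}$.

In particular, every break supplies a frozen coordinate, and disjoint breaks supply distinct ones.

*(a)* The set $Y$ owns at most $q-1$ checkpoints, so (F2) applies to all but at most $2q-2$ of its increments in lane $j$. The resulting forms are independent. Thus
$$\kappa_j\ge\tau_j-2q+2,\tag{2}$$
and we sum over the lanes.

*(b)* Let $a$ and $a'$ be the first and last checkpoints owned by $X$ or by $Y$. Since $t$ is inner, $1<a$ and $a'<M$. The pairs $\{a-1,a\}$ and $\{a',a'+1\}$ are breaks. Each half owns at least three checkpoints, and hence owns one strictly between $a$ and $a'$. By (O1), a third break lies strictly between $a$ and $a'$. Therefore $\kappa_j\ge3$.

*(c)* Now let $a$ and $a'$ be the first and last checkpoints owned by $X$, so that $a'\ge a+2$. The breaks $\{a-1,a\}$ and $\{a',a'+1\}$ supply two frozen coordinates with nonadjacent indices. Thus $\kappa_j\ge2$.

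We claim that $\kappa_j\ge3$ if $Y$ contains some $d_{i,j}$. If $Y$ owns neither $i$ nor $i+1$, then (F2) supplies a third form. It is independent of the two coordinates because their indices are nonadjacent.

Otherwise, let $[c,c']$ be the maximal run of checkpoints owned by $Y$ that meets $\{i,i+1\}$. The breaks $\{c-1,c\}$ and $\{c',c'+1\}$ supply two distinct frozen coordinates. This is clear if $c<c'$. If $c=c'$, then one of these breaks is $\{i,i+1\}$, and (F1) freezes its member other than $c$, which does not belong to the other break.

The set $X$ owns at least three checkpoints, none of them in $[c,c']$. Hence $a<c-1$ or $a'>c'+1$. One of the breaks $\{a-1,a\}$ and $\{a',a'+1\}$ is therefore disjoint from $[c-1,c'+1]$, and it supplies a third coordinate. This proves the claim.

It follows that $\kappa_j\ge2+\tau_j/(2q+1)$ when $\tau_j\le2q+1$. For larger $\tau_j$, the same inequality follows from (2). Summing over the lanes proves (c). ∎

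### 6.3 The Effect of Sharing

The next lemma shows that sharing between big blocks saves at most a factor of two against these costs.

**Lemma 6.5.** *If $|C|\le2^K$, then $\kappa(t)\le K$ for every block $t$ of positive level, and*
$$\sum_{t\text{ big}}2^{\kappa(t)}\le2|C|.$$

*Proof.* Let $\widehat W$ be the space of inputs accepted by $C$. It consists of the words of $W$ with arbitrary values in the dummies, and we regard $W$ as its subspace with all dummies zero. Define $\widehat W_X$ like $W_X$, and put $V_t=\widehat W_{t_0}\oplus\widehat W_{t_1}$. Each dummy contributes one dimension to $\widehat W$ and one to $V_t\oplus\widehat W_{\bar t}$, so the latter space has codimension $\kappa(t)$ in $\widehat W$.

*The inputs that use one edge.* Let $e$ be a B-return edge of a grouping $g$. Let $S_e$ be the set of strings whose computation in $g$ ends with $e$, and let $U_e$ be the span of their pairwise differences. The set $S_e$ is a product: the first half must lead to a given middle vertex, and the second half must lead to a given exit of its callee.

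Suppose that an accepted input leaves block $t$ through $e$. We then say that $e$ is *used at $t$*, and write $U_e[t]$ for the copy of $U_e$ placed on $t$. Replacing the contents of $t$ by any member of $S_e$ gives another accepted input. Since $S_e$ is a product, the two halves can be replaced one at a time. Taking differences gives $U_e[t]\subseteq V_t$. Put $\delta(e,t)=\dim V_t-\dim U_e\ge0$.

Consider two accepted inputs that both leave $t$ through $e$. Their difference, restricted to $t$, lies in $U_e[t]\subseteq\widehat W$, so the rest of the difference lies in $\widehat W_{\bar t}$. Such inputs therefore form at most a fraction $2^{-\kappa(t)-\delta(e,t)}$ of $\widehat W$. Every accepted input leaves $t$ through some edge, so
$$2^{\kappa(t)}\le\sum_{e\text{ used at }t}2^{-\delta(e,t)}.\tag{3}$$
In particular, $2^{\kappa(t)}\le|C|$, which proves the first assertion.

*An edge serves at most one big block well.* Call $e$ *efficient at $t$* if it is used at $t$ and $\delta(e,t)\le K$. Suppose that $e$ is efficient at distinct big blocks $t$ and $t'$. They have the same level and are therefore disjoint. Let $\sigma:t\to t'$ be the translation, and let $J$ be the set of real slots of $t$ that $\sigma$ maps to dummies.

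Every vector supported in $\sigma(J)$ belongs to $V_{t'}$. Those that also belong to $U_e[t']$ form a space of dimension at least $|J|-K$. Translating this space back to $t$ gives a subspace of $W_J$. By (O3), $|J|-K\le|J|/2$, so $|J|\le2K$.

Choose a set $I$ of $q$ checkpoints owned by $t$. The space
$$Z_0=W^I\cap(W_{t_0}\oplus W_{t_1}\oplus W_{\bar t})$$
has dimension at least $qs-K$. Consider the component in $W_{\bar t}$ of one of its words. This component has $y_i=0$ for $i\in I$, by (O1) and (O2). It also has $y_i=0$ for $i\notin I$, because the whole word vanishes on those checkpoints. The component is thus zero, and $Z_0\subseteq V_t$.

Intersect $Z_0$ with $U_e[t]$, and require the slots of $J$ to be zero. The remaining dimension is at least $qs-4K=s$. Let $Z$ be an $s$-dimensional subspace of what remains. Then $\sigma(Z)\subseteq U_e[t']\subseteq\widehat W$, and $\sigma(Z)$ vanishes on the dummies. Hence $\sigma(Z)\subseteq W$, which contradicts (P2).

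*Summation.* By (O1), each level has at most $M$ big blocks. When we sum (3) over all big blocks, each edge therefore contributes at most $1+M2^{-K}\le2$. ∎

### 6.4 The Number of Costly Blocks

*Proof of Theorem 6.3.* If $|C|>2^K$, then $|C|>M8^s$ and both bounds hold. We may therefore apply Lemma 6.5.

The block of all slots is big, and single slots are small. Thus each of the $(M-1)s$ increments lies in exactly one small half of a big block. We say that this big block *absorbs* the increment. By Lemma 6.4(a), a small half contains at most $K+2qs\le3qs$ increments. Each big block therefore absorbs at most $6qs$.

By (O1), there are at most two outer blocks at each positive level, and so at most $2H$ in all. The inner blocks form a forest. Its roots are halves of outer blocks, so there are at most $4H$ roots.

Call an inner block a *junction*, *link*, or *tip* if it has two, one, or no big halves, respectively. Let $r$ be the number of junctions. There are at most $r+4H$ tips. Every inner block lies on a path from a root to a tip, so there are at most $H(r+4H)$ inner blocks.

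*(a)* Let $\tau(t)$ be the number of increments absorbed by a link $t$. Junctions absorb nothing, so
$$(M-1)s\le6qs\,(2H+r+4H)+\sum_{\text{links }t}\tau(t).$$
Since $M-1\ge72qH$, it follows that $6qsr+\sum\tau(t)\ge(M-1)s/2$.

By Lemma 6.4(b), a junction has $2^{\kappa(t)}\ge8^s\ge s4^s$. By Lemma 6.4(c), a link has $2^{\kappa(t)}\ge4^s2^{\tau(t)/(2q+1)}\ge4^s\tau(t)/(6q)$. Hence
$$2|C|\ge\frac{4^s}{6q}\Big(6qsr+\sum_{\text{links }t}\tau(t)\Big)\ge\frac{(M-1)s4^s}{12q}.$$

*(b)* Counting the increments absorbed by all big blocks gives
$$(M-1)s\le6qs\big(2H+H(r+4H)\big)\le6qsH(r+6H).$$
Since $M-1\ge72qH^2$, we obtain $r\ge(M-1)/(12qH)$. Lemmas 6.4(b) and 6.5 give $2|C|\ge r8^s$. ∎

### 6.5 Choosing the Parameters

*Proof of Theorem 1.1(b).* Assume again that $\varepsilon\le1/5$, and put $\Lambda=3+\lceil2/\varepsilon\rceil$. We use $M=72qH+1$ and, if $H\le N^{1/4}$, also $M=72qH^2+1$. In both cases, $M=O(N^{1-\varepsilon})$.

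Let $s$ be the largest integer with $400q^2Ms2^s\le N$. By (1), $|B|\le N$. Moreover, $2^s=\Theta(N/(Ms))$, and $(\varepsilon/2)\log N\le s\le\log N$ for large $N$. Hence $M\le N\le2^{(\Lambda-3)s}$, as required.

With the first choice of $M$, Theorem 6.3(a) gives
$$|C|=\Omega(Hs4^s)=\Omega\big(N^2/(H\log N)\big).$$
With the second, Theorem 6.3(b) gives
$$|C|=\Omega(H8^s)=\Omega\big(N^3/(H^5\log^3N)\big).$$
Choose the function that corresponds to the larger term of $T(N,H)$. For $H>N^{1/4}$, this is always the first choice. ∎

*Proof of the lower bounds in Theorem 1.2.* Suppose that $h(n)^j=o(n/\log n)$, where $j\in\{1,2\}$. Take
$$\Lambda=4,\qquad M=72q\,h(n)^j+1,\qquad s=\lfloor n/(200q^2M)\rfloor.$$
Then $s=\omega(\log n)$, so $M\le2^s$ for large $n$. The function $f$ has at most $n$ variables. Append unused variables to reach exactly $n$; in any diagram, they can be regarded as dummies. The BDD has size at most $(n+1)(2^s+1)=2^{(1+o(1))s}$. Theorem 6.3 gives $|C|=\Omega(2^{(j+1)s})$, so $\gamma(h)\ge j+1$.

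Finally, $\gamma(h)\ge1$ for every $h$, by counting. There are $2^{O(Q\log Q)}$ mock-CFLOBDDs of size at most $Q$. Each has level at most $Q$, and hence admits at most $2^{Qn}$ placements of $n$ variables. Some $n$-variable function therefore needs size $\Omega(2^n/n)$, while its BDD has fewer than $2^{n+1}$ nodes. ∎

## 7 Related Work

*CFLOBDDs.* Lemma 4.1 adapts the counting argument of Zhi and Reps [15] to unbalanced trees. They also note that a linear decomposition emulates a BDD, and that dummy variables can bring the number of variables up to a power of two. Their lower bound concerns one placement of the variables. To our knowledge, the dependence of the worst-case size on the level had not been determined. Later work of Sistla et al. [13] compares CFLOBDDs with diagrams modeled on tree automata.

*Other tree-structured representations.* Sentential Decision Diagrams [5] and their variable-shift version [10] take the decomposition tree as a parameter. Zhang et al. [14] convert a structured probabilistic circuit with $n$ variables and $w$ hidden states into one of logarithmic depth and size $O(nw^3)$. Kahdian et al. [7] show that every fixed tree is exponentially bad for some function with a small BDD. In our setting, the tree and the order are chosen after the function.

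*Tree decompositions.* The closest precedent for Theorem 1.2 is due to Bodlaender and Hagerup [1]. For $n$-vertex graphs of constant treewidth $k$, they show that the best diameter of a tree decomposition is, in the worst case, $\Theta(n)$, $\Theta(\sqrt n)$, or $\Theta(\log n)$. The transitions occur when the permitted constant width reaches $2k$ and $3k-1$. Our three regimes reflect the same geometry. Their result concerns decompositions of a given graph, whereas we must bound the total size of all diagrams for a function, including diagrams that share groupings between blocks.

*Rectangles and codes.* Inequality (3) refines the rectangle method for decomposable circuits [11, 2], which Mengel [9] applied to linear codes. The quantity $\kappa(t)$ is the dimension of a local constraint code in a minimal tree realization, as studied by Forney [6] and Kashyap [8]. Property (P1) is a quantitative form of the intersecting-code property of Cohen and Lempel [4]. What we add is the checkpoint construction, its analysis for arbitrary trees of bounded height, and the control of sharing in Lemma 6.5.

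## 8 Conclusion

Padding gives CFLOBDDs a trade-off between level and worst-case size. For quasi-reduced BDDs of size $N$ and $2\log N\le H\le N^{1-\varepsilon}$, this paper determines that trade-off up to constant factors. The optimum is attained by canonical CFLOBDDs in the original variable order. In this range, neither reordering nor dropping the structural invariants improves the worst case by more than a constant factor.

*Future Work.* Theorem 1.1 does not cover $H=N^{1-o(1)}$. There the natural hard functions have width $N^{o(1)}$, and our argument against sharing no longer applies with a constant $\Lambda$. Theorem 1.2 leaves open the exponent when $h(n)$ is within a constant factor of either threshold. It would also be useful to have explicit matrices that satisfy (P1) and (P2).

## References

[1] H. L. Bodlaender and T. Hagerup. Tree decompositions of small diameter. *MFCS*, 1998.

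[2] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

[3] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Trans. Computers* 35, 1986.

[4] G. Cohen and A. Lempel. Linear intersecting codes. *Discrete Mathematics* 56, 1985.

[5] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. *IJCAI*, 2011.

[6] G. D. Forney, Jr. Codes on graphs: Constraint complexity of cycle-free realizations of linear codes. *IEEE Trans. Information Theory* 49, 2003.

[7] D. Kahdian, O. Broadrick, G. Van den Broeck, and R. Geh. A tractable circuit zoo. arXiv:2612.41599.

[8] N. Kashyap. On minimal tree realizations of linear codes. arXiv:0711.1383.

[9] S. Mengel. Parameterized compilation lower bounds for restricted CNF-formulas. arXiv:1604.06715.

[10] K. Nakamura, S. Denzumi, and M. Nishino. Variable shift SDD: A more succinct sentential decision diagram. *SEA*, 2020.

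[11] K. Pipatsrisawat and A. Darwiche. A lower bound on the size of decomposable negation normal form. *AAAI*, 2010.

[12] M. Sistla, S. Chaudhuri, and T. Reps. CFLOBDDs: Context-free-language ordered binary decision diagrams. *ACM TOPLAS*, 2024. arXiv:2211.06818.

[13] M. Sistla, S. Chaudhuri, and T. Reps. Do CFLOBDDs actually make use of linear structure? arXiv:2605.15552.

[14] H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. *AISTATS*, 2025. arXiv:2411.12256.

[15] X. Zhi and T. Reps. Polynomial bounds of CFLOBDDs against BDDs. arXiv:2406.01525.

## Appendix A: The Proof of Lemma 6.2

Choose all entries of all the matrices $E_i$ independently and uniformly.

*Property (P1).* Fix $i$ and nonzero $y,y'$. Independently for each row of $E_i$, both $E_iy$ and $E_iy'$ are 1 in that row with probability at least $1/4$. By Hoeffding's inequality, they have fewer than $L/8$ common ones with probability at most $e^{-L/32}$. Thus (P1) fails with probability at most $M4^se^{-L/32}$, which tends to zero as $s$ grows.

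*Property (P2).* Suppose that (P1) holds and that $Z$ and $\sigma$ violate (P2). Take a basis $w_1,\dots,w_s$ of $Z$, and put $w'_k=\sigma(w_k)\in W$. Let $Y_i$ be the $s\times s$ matrix whose $k$th row is the vector $y_i$ of $w_k$. Define $Y'_i$ likewise from the words $w'_k$. These matrices satisfy three conditions.

1. At most $q$ of the $Y_i$ are nonzero.
2. At most $16q$ of the $Y'_i$ are nonzero. Indeed, the supports of $Z$ and $\sigma(Z)$ have the same size, which is at most $q(L+2s)\le2qL$. By (P1), each nonzero $Y'_i$ accounts for at least $L/8$ variables.
3. Some index $i^*$ has $\operatorname{rank}Y_{i^*}\ge s/q$ and $Y'_{i^*}=0$. The rank bound holds because $(Y_1\mid\dots\mid Y_M)$ has rank $s$. Then $Y'_{i^*}=0$ by (P1), because the two supports are disjoint.

For a tuple of $s$ words, define the *column* at a variable as the vector of their $s$ values there. Every nonzero column of $(w_k)$ is also a column of $(w'_k)$.

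Now fix any matrices $Y_i,Y'_i$ that satisfy conditions 1–3, and fix a corresponding $i^*$. Together with the random $E_i$, they define two tuples of words. We bound the probability that every nonzero column of the first tuple occurs in the second.

Condition on all $E_i$ with $i\ne i^*$. Because $Y'_{i^*}=0$, this determines the second tuple, which has at most $16q(L+2s)\le32qL$ nonzero columns. The columns of the first tuple at checkpoint $i^*$ are $Y_{i^*}\rho^{\mathsf T}$, where $\rho$ ranges over the $L$ rows of $E_{i^*}$. They are independent and uniform in a space of size at least $2^{s/q}$. For large $s$, the probability is therefore at most
$$\big((32qL+1)\,2^{-s/q}\big)^L\le2^{-sL/(2q)}=2^{-50qs^2}.$$

By conditions 1 and 2, there are at most $(M2^{s^2})^{17q}\le2^{34qs^2}$ choices of the matrices $Y_i,Y'_i$. Hence the probability that (P1) holds and (P2) fails is at most $2^{-16qs^2}$. For large $s$, both properties hold with positive probability. ∎
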